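# A short convergence proof for a hybrid conjugate gradient algorithm on bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang and Chen proved that their hybrid conjugate gradient algorithm, with the standard Wolfe line search, satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ when the initial level set is bounded and the gradient is Lipschitz near it. We give a short geometric proof. If the gradients stayed away from zero, the iterates would take steps of length bounded below in directions that converge, and would therefore leave the level set. The proof needs neither the Zoutendijk condition nor a growth rate for the search directions. It assumes only that $f$ is continuously differentiable and that the initial level set is bounded, so the Lipschitz hypothesis is removed.

**Keywords:** Unconstrained optimization, hybrid conjugate gradient algorithm, Wolfe line search, Powell restart, global convergence.

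**MSC(2010):** Primary: 90C30; Secondary: 90C06, 65K05.

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, with gradient $g$. A conjugate gradient (CG) method for the problem

$$\min_{x\in\mathbb{R}^n} f(x) \tag{1.1}$$

produces iterates

$$x_{k+1}=x_k+\alpha_kd_k \tag{1.2}$$

along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

where $g_k=g(x_k)$. We write $s_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm throughout. The numbers $\alpha_k>0$ are required to satisfy the standard Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.4a}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.4b}$$

with fixed $0<\delta<\sigma<1$.

Two classical parameters are those of Fletcher and Reeves [5] and of Dai and Yuan [2]:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

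Han, Zhang and Chen [7] combined these with several later formulas to obtain

$$\beta_k^{NHC}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\max\{0,g_k^Tg_{k-1}\}}{\max\big\{\max\{0,ug_k^Td_{k-1}\}+\|g_{k-1}\|^2,\ d_{k-1}^Ty_{k-1}\big\}},\qquad u>1. \tag{1.5}$$

Their Algorithm NHC uses (1.5) together with the restart test of Powell [9]. Their main result [7, Theorem 3.3] states that $\liminf_{k\to\infty}\|g_k\|=0$ if the initial level set is bounded and $g$ is Lipschitz in a neighborhood of it.

The proof in [7] contains two analyses of eight cases each. These can be avoided, because $0\le\beta_k^{NHC}\le\beta_k^{DY}$ under the Wolfe conditions, and the argument of Dai and Yuan [2, 3] covers that range. This gives the simplest earlier proof known to us, which has four parts:

1. Prove the ratio bound $\beta_k\le g_k^Td_k/g_{k-1}^Td_{k-1}$.
2. Square (1.3), rescale and complete a square to obtain a recurrence for $\|d_k\|^2/(g_k^Td_k)^2$.
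3. Deduce that this quantity grows at most linearly if the gradients stay away from zero.
4. Derive the Zoutendijk condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$ [11] from the Lipschitz hypothesis, and compare with the harmonic series.

Recently, Lucambio Pérez and Prudente [8, Theorems 4.3 and 5.1] treated the range $0\le\beta_k\le\beta_k^{FR}$ in vector optimization. Their proof under sufficient descent also sets a linear growth estimate against the Zoutendijk condition.

The work closest to ours is that of Gilbert and Nocedal [6, Section 4]. We take from them the estimate (3.1) for normalized directions, and the idea that long steps in nearly the same direction cannot stay in a bounded set. They obtain $\sum_k\|d_k\|^{-2}<\infty$ from the Zoutendijk condition. This makes the changes of direction only square summable, so they go on to bound products of the $\beta_k$ and to count long steps in blocks of iterations. Convergence in the presence of Powell's test was studied for the Beale–Powell method in [1], and we claim no novelty for the observation that this test controls short steps.

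Our simplification is to work with first powers. If the gradients stay away from zero, then (1.4a) and sufficient descent give $\sum_k\alpha_k<\infty$ by the usual telescoping. Powell's test turns this into $\sum_k\|d_k\|^{-1}<\infty$. The normalized directions then converge, which gives the contradiction at once. None of the four parts above is needed, and neither are products or blocks. The gradient need only be continuous.

Section 2 recalls the algorithm and verifies sufficient descent. Section 3 proves the main result, Theorem 3.3, and then shows separately that the restarts can be omitted. Section 4 concludes. No proof below relies on a cited result.

## 2. The hybrid conjugate gradient algorithm

We state the method of [7] with stopping tolerance zero. Its rule for the first trial value in each line search is left out, since our results hold for every choice of Wolfe steps.

**Algorithm NHC**

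**Step 1:** Given $x_1\in\mathbb{R}^n$, put $d_1=-g_1$ and $k=1$.

**Step 2:** Terminate if $g_k=0$.

**Step 3:** Choose $\alpha_k>0$ so that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.4a) and (1.4b).

**Step 4:** If

$$|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2, \tag{2.1}$$

restart by taking $\beta_{k+1}=0$. Otherwise take $\beta_{k+1}=\beta_{k+1}^{NHC}$.

**Step 5:** Put $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, increase $k$ by one and go to Step 2.

A run that terminates has found a stationary point, so from now on we suppose that $g_k\ne0$ for all $k$.

The next statement contains [7, Theorem 2.1]. The device of enforcing descent through the denominator goes back to [4, 10].

**Theorem 2.1.** *Let $d_k$ be given by (1.3) with $0\le\beta_k\le\beta_k^{NHC}$, as in Algorithm NHC. Then, with $c=1-1/u>0$,*

$$g_k^Td_k\le-c\|g_k\|^2\qquad(k\ge1). \tag{2.2}$$

*Proof.* The case $k=1$ is clear. For $k\ge2$, the numerator in (1.5) lies in $[0,\|g_k\|^2]$ by the Cauchy–Schwarz inequality. The denominator $D_k$ is positive and at least $ug_k^Td_{k-1}$. Hence

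$$g_k^Td_k+\|g_k\|^2=\beta_kg_k^Td_{k-1}\le\beta_kD_k/u\le\|g_k\|^2/u.\qquad\square$$

## 3. Convergence analysis

We keep the hypotheses of [7] except for the Lipschitz condition.

**Assumption 3.1.** The function $f$ is continuously differentiable, and $\mathcal L=\{x\in\mathbb{R}^n:f(x)\le f(x_1)\}$ is bounded.

Then $\mathcal L$ is compact, so $f$ and $g$ are bounded and uniformly continuous on it. By (1.4a) and (2.2), all iterates lie in $\mathcal L$.

**Lemma 3.2.** *Let (1.2) and (1.3) hold with $\alpha_k>0$, $\beta_k\ge0$ and $d_k\ne0$, and let $\{x_k\}$ and $\{g_k\}$ be bounded. If $\sum_k1/\|d_k\|<\infty$, then $\sum_k\|s_k\|<\infty$.*

*Proof.* Put $e_k=d_k/\|d_k\|$. By (1.3), $e_k=t_ke_{k-1}-g_k/\|d_k\|$ for some $t_k\ge0$. Taking norms gives $|t_k-1|\le\|g_k\|/\|d_k\|$, and so

$$\|e_k-e_{k-1}\|\le\frac{2\|g_k\|}{\|d_k\|}. \tag{3.1}$$

The right side is summable, so $e_k$ converges to a unit vector $e$. Choose $K$ with $e^Te_k\ge1/2$ for $k\ge K$. Then

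$$\sum_{k=K}^m\|s_k\|\le2\sum_{k=K}^me^Ts_k=2e^T(x_{m+1}-x_K),$$

which is bounded in $m$. $\square$

**Theorem 3.3.** *Under Assumption 3.1, every infinite run of Algorithm NHC satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose not. Then there are constants $r$ and $G$ with $0<r\le\|g_k\|\le G$ for all $k$. By (2.2), the two Wolfe conditions give

$$\delta cr^2\alpha_k\le f(x_k)-f(x_{k+1}),\qquad d_k^Ty_k\ge(1-\sigma)cr^2.$$

Summing the first inequality shows that $\sum_k\alpha_k$ converges. If $d_k$ were bounded along a subsequence, then $s_k=\alpha_kd_k\to0$ and hence $y_k\to0$ along it, contrary to the second inequality. Thus

$$\sum_k\alpha_k<\infty\qquad\text{and}\qquad\|d_k\|\to\infty. \tag{3.2}$$

A restart gives $\|d_{k+1}\|\le G$, so (2.1) fails for all large $k$. For these $k$ we have $g_{k+1}^Ty_k>0.8\|g_{k+1}\|^2$, and therefore $\|y_k\|>0.8r$. By uniform continuity of $g$, there is $\eta>0$ such that

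$$\|s_k\|\ge\eta\qquad\text{for all large }k. \tag{3.3}$$

Hence $1/\|d_k\|=\alpha_k/\|s_k\|$ is summable. Lemma 3.2 gives $\sum_k\|s_k\|<\infty$, which contradicts (3.3). $\square$

This completes the proof of [7, Theorem 3.3].

**Remark 3.4.** Formula (1.5) entered only through $\beta_k\ge0$ and (2.2). Under Assumption 3.1, the same proof therefore applies to any CG method that has nonnegative parameters, satisfies (2.2) for some $c>0$, takes Wolfe steps and restarts whenever (2.1) holds. The proof does rely on the iterates being bounded. The Dai–Yuan argument, given a Lipschitz gradient, needs only that $f$ be bounded below.

The argument in [7] remains valid if the restart test is deleted from the algorithm. The following supplement shows that our approach covers this variant too. Its starting point, that a short step forces a small parameter, is the idea behind Property $(*)$ of [6].

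**Theorem 3.5.** *Let Assumption 3.1 hold. Every infinite sequence generated by (1.2), (1.3), (1.4a) and (1.4b) with $0\le\beta_k\le\beta_k^{NHC}$ satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise $0<r\le\|g_k\|\le G$ for all $k$, and (3.2) holds, since its proof did not use restarts. By (1.5),

$$\beta_{k+1}\le\frac{\|g_{k+1}\|}{\|g_k\|^3}\big(\|g_{k+1}\|\|g_k\|-g_{k+1}^Tg_k\big)\le\frac{G}{2r^3}\|y_k\|^2.$$

So there is $\eta>0$ such that $\|s_k\|<\eta$ implies $\beta_{k+1}\le1/4$. Choose $K$ with $\|d_k\|\ge4G$ for $k\ge K$. For these $k$,

$$\|s_k\|<\eta\quad\Longrightarrow\quad\|d_{k+1}\|\le G+\tfrac14\|d_k\|\le\tfrac12\|d_k\|. \tag{3.4}$$

If instead $\|s_k\|\ge\eta$, then $1/\|d_k\|\le\alpha_k/\eta$. In either case,

$$\frac1{\|d_k\|}\le\frac{\alpha_k}{\eta}+\frac1{2\|d_{k+1}\|}.$$

Summing from $K$ to $m$ and absorbing the common terms on the left, we get

$$\sum_{k=K}^m\frac1{\|d_k\|}\le\frac2\eta\sum_{k=K}^\infty\alpha_k+\frac1{4G}.$$

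Lemma 3.2 now gives $s_k\to0$. By (3.4), $\|d_{k+1}\|\le\|d_k\|/2$ for all large $k$, which contradicts (3.2). $\square$

## 4. Conclusion

The global convergence of Algorithm NHC under the standard Wolfe line search follows from one geometric fact: a bounded polygonal path whose directions converge has finite length. This replaces the ratio bound, the squared recurrence and the Zoutendijk condition. It gives $\liminf_{k\to\infty}\|g_k\|=0$ for every continuously differentiable objective with a bounded initial level set, with or without restarts. The algorithm itself is unchanged, and we refer to [7] for its numerical performance.
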